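\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\bf From Inclusions to Identities between MP and DPP for Stochastic Recursive Control with Jumps: Generic Initial States and Generic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad When the value function $V$ is not smooth, the maximum principle and dynamic programming are linked by an inclusion: if $p$ is the adjoint process, then $-p$ lies in the superdifferential of $V$. We give two senses in which this inclusion is generically the identity $p_s=-V_x(s,\bar X_s)$. The setting is a recursive control problem with jumps in $\R^n$, with $C^{1,1}$ data, a generator satisfying a comparison condition, and an arbitrary compact control domain. The control enters all coefficients and the noise may be degenerate. First, if the jump maps have uniformly invertible Jacobians, the identity holds along every optimal trajectory that starts outside a countable union of Lipschitz hypersurfaces. The second and main result covers all initial states at once. It assumes bounded data that are Lipschitz in time, and noise that is uniformly active in at least one direction (Brownian, or stable-like of order greater than one). After a generic smooth perturbation of the running cost alone, the identity holds after the initial time along every optimal trajectory, all optimal controls obey one feedback law, and the optimal pairs from each initial time and state have at most $n+2$ different laws. Existence of optimal controls is not asserted. Examples show that invertibility, the noise condition and genericity cannot be dropped from the respective results.

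\vspace{2mm}
\noindent{\bf Keywords:}\quad Recursive optimal control, jump diffusion, maximum principle, dynamic programming principle, generic differentiability, optimal feedback

\section{Introduction}

\qquad The {\it maximum principle} (MP) describes an optimal trajectory $\bar X$ through an adjoint process $p$. The {\it dynamic programming principle} (DPP) describes it through the value function $V$. For smooth $V$ the two are joined by
\begin{equation}\label{intro}
p_s=-V_x(s,\bar X_s).
\end{equation}
This identity makes $p$ a shadow price and a function of the current state. See Bismut \cite{Bismut} for diffusions, Framstad et al. \cite{FOS} for jump diffusions, and Shi \cite{Shi} for recursive costs defined by a {\it backward stochastic differential equation with jumps} (BSDEP).

Smooth data do not give a smooth $V$ when the noise is degenerate. Following the deterministic work of Clarke and Vinter \cite{CV}, Zhou \cite{Zhou} replaced \eqref{intro} by inclusions in the semijets of $V$; see also \cite{YZ}. These were carried to jump diffusions by Shi and Wu \cite{SW}, to recursive costs by Nie et al. \cite{NSW}, and to fully coupled systems by Hu et al. \cite{HJX}. Recent contributions include \cite{GL,DS}. Our starting point is the paper of Wang and Shi \cite{WS}, which treats recursive costs, controlled jumps and a nonconvex control domain together. Its Theorem 3.1 gives \eqref{intro} if $V\in C^{1,3}$ and $V_{sx}$ is continuous. Without smoothness, its Theorem 4.1 gives
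\begin{equation}\label{incl}
\mathcal D_x^{1,-}V(s,\bar X_s)\subseteq\{-p_s\}\subseteq\mathcal D_x^{1,+}V(s,\bar X_s),
\end{equation}
and a second-order analogue. Its Example 5.3 has an optimal trajectory that stays on a kink of $V$. There the left set in \eqref{incl} is empty and the right set does not determine $p$. We ask whether such behaviour is typical.

Almost everywhere differentiability of $V$ does not answer this question, since optimal trajectories may live on Lebesgue null sets. In deterministic control, \eqref{intro} follows from strict convexity of the Hamiltonian \cite{CF,CS}, and subjets propagate forward along optimal trajectories \cite{CFS}. Generic properties of uniformly convex deterministic problems are studied in \cite{BMN}. In stochastic control the classical route to \eqref{intro} is ellipticity. We assume neither convexity nor ellipticity, and our results are the following.

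(1) {\it Every cost, most initial states} (Theorem \ref{thmA}). Suppose that the jump maps have uniformly invertible Jacobians. If $V$ is differentiable at the initial state, then it is differentiable along every optimal trajectory, and \eqref{intro} holds together with the classical formula for the jump component $\tilde q$. For almost every initial state, $q=-V_{xx}\sigma$ also holds, with the derivative taken in measure.

(2) {\it Generic costs, every initial state} (Theorem \ref{thmB}, the main result). Suppose that the data are bounded and Lipschitz in time, and that the noise is uniformly active in at least one direction. Perturb the running cost by a smooth function outside a meagre and Haar null set. Then \eqref{intro} holds after the initial time along all optimal trajectories from all initial states. One feedback law generates all optimal controls, and there are at most $n+2$ optimal laws from each initial pair. The state equation is not perturbed, and no bracket condition is imposed. One Brownian motion acting on one coordinate is enough, in any dimension.

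(3) {\it A criterion for differentiability} (Theorem \ref{thmC}). For bounded data that are Lipschitz in time, differentiability of the value with respect to the running cost implies its differentiability with respect to the state. This needs no lower bound on the noise.

(4) {\it Limits of these results} (Section 5). Result (1) fails without invertibility. Result (2) fails without noise on an open set of costs, and with noise it fails for particular costs. Also, unlike in \cite{CFS}, second-order subjets do not propagate forward: a logarithm is lost.

Several ideas are borrowed. Perturbing only the cost is Ma\~n\'e's notion of genericity \cite{Mane}. The generic bound on the dimension of sets of minimizing measures, for all members of a finite-dimensional family at once, is the idea of Bernard and Contreras \cite{BC}; see also \cite{Zaj}. We use occupation measures as in \cite{FV} and concatenation as in Krylov's Markov selection \cite{Krylov}. Theorem \ref{thmC} is guided by the principle that uniqueness in law yields martingale representation \cite{JY}. What is new, to our knowledge, is the passage from finite dimension to the absence of later ties between optimal continuations, and from there to \eqref{intro}.

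Section 2 states the problem and collects estimates. Sections 3 and 4 treat generic initial states and generic costs. Section 5 contains the examples, and Section 6 concludes.

{\it Notations.}\quad $C$ is a constant that may change from line to line and does not depend on the control. For a process $\xi$ we write $\xi^*=\sup_s|\xi_s|$ and $\|\xi\|^2=\E\int|\xi_s|^2ds$. The $L^m$ norm of a random variable is $\|\cdot\|_m$, and $\mu(F)=\int F\,d\mu$. The sets $\mathcal D_x^{1,\pm}$ and $\mathcal D_x^{2,\pm}$ are the usual super- and subjets in $x$ \cite{YZ}. Thus $\mathcal D_x^{2,-}V(t,x)\neq\emptyset$ means that a paraboloid touches $V(t,\cdot)$ locally from below at $x$.

\section{Problem statement, adjoint equation and DPP}

\qquad We work on the canonical space of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$. The intensity $\nu$ is a $\sigma$-finite measure on a Polish space $\cE$, and $\tilde N$ is the compensated measure. Let $(\cF_s^t)$ be the completed filtration of the increments after $t$, and let $\E_s=\E[\,\cdot\,|\cF_s^t]$. Let $\U\subset\R^k$ be nonempty and compact, and let $\mathcal U[t,T]$ be the set of $\U$-valued predictable processes. Put $\mathcal L^2=L^2(\nu)$. For $\bZ=(Z,\tilde Z)\in\R^d\times\mathcal L^2$ we abbreviate $\bZ\,dM=Z\,dW+\int_\cE\tilde Z(e)\tilde N(de,ds)$.

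For $u\in\mathcal U[t,T]$ consider
\begin{equation}\label{state}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_\cE f(s,X_{s-},u_s,e)\tilde N(de,ds),\\
-dY_s&=g(s,X_s,Y_s,\bZ_s,u_s)ds-\bZ_s\,dM_s,\qquad X_t=x\in\R^n,\quad Y_T=\phi(X_T).
\end{aligned}\right.
\end{equation}

\noindent{\bf Problem.}\quad Minimize $J(t,x;u)=-Y_t$ over $\mathcal U[t,T]$.

\vspace{1mm}
The value function is $V=\inf_uJ$. In proofs we use $v=-V=\sup_uY_t$. Fix $L\geq1$ and $\ell\in\mathcal L^2$ with $0\leq\ell\leq L$. The following two conditions are assumed throughout.

\vspace{1mm}
\noindent{\bf(H1)}\quad The functions $b,\sigma,f$ are measurable, and they and their $x$-derivatives are continuous in $(s,x,u)$. For $\varphi=b,\sigma$ we have $|\varphi(s,0,u)|\leq L$ and $|\varphi_x|\leq L$, and $\varphi_x$ is $L$-Lipschitz in $x$. The same holds for $f(\cdot,e)$ with $\ell(e)$ in place of $L$.

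\vspace{1mm}
\noindent{\bf(H2)}\quad The function $g$ and its Fr\'echet derivative $Dg$ in $(x,y,\bz)$ are continuous. The quantities $|g(s,0,0,0,u)|$, $|Dg|$ and $|\phi_x|$ are at most $L$, and $Dg$ and $\phi_x$ are $L$-Lipschitz in $(x,y,\bz)$. Moreover,
\begin{equation}\label{comparison}
|g_{\tilde z}(e)|\leq\ell(e),\qquad 1+g_{\tilde z}(e)\geq1/L.
\end{equation}

\begin{Remark}
Condition \eqref{comparison} is the usual one for strict comparison of BSDEPs \cite{Royer}. It is not imposed in \cite{WS}, but we need it for the DPP. We use neither the second-order adjoint equation nor a maximum condition. For the maximum condition with predictable control of jump sizes, see \cite{MMT}.
\end{Remark}

To every control we attach the first-order adjoint equation, as in \cite{WS}. Its coefficients are evaluated along \eqref{state}, and $\sigma^j,q^j$ denote columns:
\begin{equation}\label{adjoint}
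\left\{\begin{aligned}
-dp_s={}&\Big\{g_x+(b_x^\top+g_y)p_s+\sum_j\big[(\sigma_x^j)^\top q_s^j+g_{z_j}\big((\sigma_x^j)^\top p_s+q_s^j\big)\big]\\
&+\int_\cE\big[f_x^\top\tilde q_s+g_{\tilde z}\big(f_x^\top p_s+\tilde q_s+f_x^\top\tilde q_s\big)\big]\nu(de)\Big\}ds-(q_s,\tilde q_s)\,dM_s,\\
p_T={}&\phi_x(X_T).
\end{aligned}\right.
\end{equation}

We use the standard $L^m$ estimates, $m\geq2$, for Lipschitz forward equations \cite{Kunita} and backward equations \cite{KP}. For a Lipschitz generator $G$ the latter read
\[
\E_s\Big[\sup_{r\geq s}|Y_r|^m+\Big(\int_s^T|\bZ_r|^2dr\Big)^{m/2}\Big]\leq C\,\E_s\Big[|Y_T|^m+\int_s^T|G(r,0,0)|^mdr\Big].
\]
For $m=2$ the last integral may be replaced by $(\int_s^T|G(r,0,0)|dr)^2$.

A {\it weight} is a solution of $d\Gamma=\Gamma_-(a\,ds+(c,\tilde c)\,dM)$ with $\Gamma_t=1$, where the coefficients are predictable, $|a|,|c|\leq L$, and $\tilde c$ satisfies the bounds \eqref{comparison}. Weights are positive, and each moment of $\Gamma^*$ and $(1/\Gamma)^*$ is bounded uniformly over all weights. Let $\Gamma^u$ be the weight with coefficients $(g_y,g_z,g_{\tilde z})$ along \eqref{state}. The linearized equation with source $S$,
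\begin{equation}\label{lin}
-dy_r=\big(g_yy_r+\langle g_\bz,\bz_r\rangle+S_r\big)dr-\bz_r\,dM_r,
\end{equation}
has the representation
\begin{equation}\label{rep}
\Gamma_s^uy_s=\E_s\Big[\Gamma_{s'}^uy_{s'}+\int_s^{s'}\Gamma_r^uS_r\,dr\Big],\qquad s\leq s'.
\end{equation}

\begin{mylem}\label{expansion}
There is a constant $C_0$ such that the following holds for every control.

(i) Let $h$ be $\cF_s^t$-measurable with finite moments of all orders. Let $(X',Y',\bZ')$ solve \eqref{state} from $(s,X_s+h)$ with the same control. Then
\[
|Y_s'-Y_s|\leq C_0|h|,\qquad |Y_s'-Y_s-\langle p_s,h\rangle|\leq C_0|h|^2.
\]

(ii) Let $F(r,x,u)$ be bounded and let $\eta\in L^4(\cF_s^t)$. Keeping $X$ and $u$ fixed, let $(Y',\bZ')$ solve the backward equation on $[t,s]$ with generator $g+F$ and terminal value $Y_s+\eta$. Let $(y,\bz)$ solve \eqref{lin} with source $F(r,X_r,u_r)$ and $y_s=\eta$. Then
\[
\|(Y'-Y-y)^*\|_2+\|\bZ'-\bZ-\bz\|\leq C_0\big(\|F\|_\infty^2+\|\eta\|_4^2\big).
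\]
If $\eta=0$, then $(Y'-Y)^*\leq C_0\|F\|_\infty$ and $(Y'-Y-y)^*\leq C_0\|F\|_\infty^2$ almost surely.
\end{mylem}

\begin{proof}
(i) Put $\xi=X'-X$ and $\Delta=(\xi,Y'-Y,\bZ'-\bZ)$. Given $\cF_s^t$, the $L^m$ norms of $\xi^*$, $(Y'-Y)^*$ and $(\int_s^T|\Delta|^2dr)^{1/2}$ are at most $C|h|$. The corresponding norms of $(p,q,\tilde q)$ are at most $C$. Let $R^b,R^\sigma,R^f,R^g$ be the first-order Taylor remainders of the coefficients. By It\^o's formula, $Y'-Y-\langle p,\xi\rangle$ solves \eqref{lin} with a terminal value bounded by $C|\xi_T|^2$ and with source
\[
R^g+\langle p,R^b\rangle+\sum_j\langle q^j+g_{z_j}p,R^{\sigma,j}\rangle+\int_\cE\langle\tilde q+g_{\tilde z}(p+\tilde q),R^f\rangle\,\nu(de).
\]
This source is bounded by $C|\Delta|^2+C(|p|+|q|+|\tilde q|_{\mathcal L^2})|\xi|^2$. Now apply \eqref{rep} and H\"older's inequality.

(ii) The pair $(Y'-Y-y,\bZ'-\bZ-\bz)$ solves \eqref{lin} with terminal value zero and a source bounded by $C(|Y'-Y|^2+|\bZ'-\bZ|^2)$. Apply the $L^2$ estimate to it and the $L^4$ estimate to $(Y'-Y,\bZ'-\bZ)$. Their conditional forms give the last assertion.
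\end{proof}

Define the {\it gap process} and the {\it defect} of a control by
\[
D_s=v(s,X_s)-Y_s,\qquad \varepsilon(u)=D_t.
\]
The next lemma is the form of the DPP \cite{LP} that we need.

\begin{mylem}\label{dpp}
The function $v$ is continuous, it is $C_0$-Lipschitz in $x$, and $v(s,\cdot)+C_0|\cdot|^2$ is convex. For every control, almost surely for all $s$ and $h$,
\begin{equation}\label{lower}
v(s,X_s+h)\geq Y_s+\langle p_s,h\rangle-C_0|h|^2.
\end{equation}
In particular $D\geq0$. For every stopping time $\tau\in[s,T]$ with finitely many values there is a weight $\Gamma$ such that
\begin{equation}\label{super}
\Gamma_sD_s\geq\E_s[\Gamma_\tau D_\tau].
\end{equation}
For $0<\beta<1$ and $\lambda>0$,
\begin{equation}\label{maximal}
\PP(D^*>\lambda)\leq C_\beta\big(\varepsilon(u)/\lambda\big)^\beta.
\end{equation}
\end{mylem}

\begin{proof}
By Lemma \ref{expansion}(i), each map $x\mapsto Y_t$ is $C_0$-Lipschitz and becomes convex when $C_0|x|^2$ is added. Both properties pass to the supremum. Freezing the noise on $[t,s]$ turns $u$ into an element of $\mathcal U[s,T]$. With Lemma \ref{expansion}(i), this gives \eqref{lower} for fixed $s$ and $h$.

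Partition $\R^n$ into countably many small cells, and choose a nearly optimal control at one point of each cell for each value of $\tau$. This produces controls $u^j$ that equal $u$ up to $\tau$ and satisfy $0\leq v(\tau,X_\tau)-Y_\tau^j\leq1/j$. Let $\hat Y$ solve the backward equation on $[t,\tau]$ with control $u$ and terminal value $v(\tau,X_\tau)$. Then $\hat Y_s=\lim_jY_s^j\leq v(s,X_s)$. Linearizing $g$ between the two solutions gives a weight with $\Gamma_s(\hat Y_s-Y_s)=\E_s[\Gamma_\tau D_\tau]$. This proves \eqref{super}, and also $v(t,x)=\sup_u\hat Y_t$. For constant $\tau$ the last formula gives $|v(t,x)-v(\tau,x)|\leq C(1+|x|)\sqrt{\tau-t}$. So $v$ is continuous, and \eqref{lower} extends to all $(s,h)$ by right continuity.

Finally, $\E D_\tau^\beta\leq(\E\Gamma_\tau D_\tau)^\beta(\E\Gamma_\tau^{-\beta/(1-\beta)})^{1-\beta}\leq C_\beta\,\varepsilon(u)^\beta$. Take for $\tau$ the first point of a finite grid at which $D>\lambda$, or $T$ if there is none. Refining the grid gives \eqref{maximal}.
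\end{proof}

An optimal control therefore has $D\equiv0$. After its past is frozen, it is almost surely optimal from $(s,X_s)$.

\section{Relationship between MP and DPP: Generic initial states}

\qquad In this section only, we assume

\vspace{1mm}
\noindent{\bf(H3)}\quad The matrix $I+f_x$ is invertible and $|(I+f_x)^{-1}|\leq L$.

\vspace{1mm}
For an optimal pair $(\bar X,\bar u)$, let $\bar\sigma(s)$ and $\bar f(s,e)$ be the coefficients along it, and put
\[
R_s(r)=\max_{|h|\leq r}\big|V(s,\bar X_s+h)-V(s,\bar X_s)+\langle p_s,h\rangle\big|.
\]

\begin{mythm}\label{thmA}
Let (H1)--(H3) hold and let $\bar u$ be optimal for $(t,x)$.

(i) Suppose that $V(t,\cdot)$ is differentiable at $x$. Then, almost surely, for all $s\in(t,T]$,
\begin{equation}\label{id1}
V(s,\cdot)\text{ is differentiable at }\bar X_s\quad\text{and}\quad p_s=-V_x(s,\bar X_s).
\end{equation}
Moreover, for almost every $(s,\omega)$ and $\nu$-almost every $e$, the derivatives below exist and
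\begin{equation}\label{id2}
\left\{\begin{aligned}
\tilde q_s(e)&=-\big[V_x(s,\bar X_{s-}+\bar f(s,e))-V_x(s,\bar X_{s-})\big],\\
\tilde Z_s(e)&=-\big[V(s,\bar X_{s-}+\bar f(s,e))-V(s,\bar X_{s-})\big],\\
Z_s&=-\bar\sigma(s)^\top V_x(s,\bar X_s).
\end{aligned}\right.
\end{equation}

(ii) Suppose that $\mathcal D_x^{2,-}V(t,x)\neq\emptyset$. Then (i) applies, and $\sup_sR_s(r)=o(r^2|\log r|^\gamma)$ almost surely as $r\downarrow0$, for every $\gamma>1$. For every $\zeta\in\R^d$,
\begin{equation}\label{id3}
\sup\Big\{\Big|\frac{\pi-V_x(s,\bar X_s)}{r}+q_s\zeta\Big|:\ \pi\in\mathcal D_x^{1,+}V\big(s,\bar X_s+r\bar\sigma(s)\zeta\big)\Big\}\longrightarrow0
\end{equation}
in $ds\otimes\PP$-measure as $r\downarrow0$.

For each $t$, the hypothesis of (i) holds outside a countable union of Lipschitz hypersurfaces, and that of (ii) holds for Lebesgue almost every $x$.
\end{mythm}

\begin{proof}
Since $V(t,\cdot)$ is semiconcave, the last sentence follows from the theorems of Zaj\'i\v cek \cite{Zaj} and Alexandrov (see \cite{CS}), and the hypothesis of (ii) implies that of (i). We omit the bars. By Lemma \ref{dpp},
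\[
\Psi_s(h)=v(s,X_s+h)-Y_s-\langle p_s,h\rangle+C_0|h|^2
\]
is convex and nonnegative, and $\Psi_s(0)=0$. Put $A(r)=\sup_s\max_{|h|\leq r}\Psi_s(h)$. Then $A(r)/r$ is nondecreasing and $\sup_sR_s(r)\leq A(r)+C_0r^2$.

Step 1. A bound at $2n$ moving points.

Use the control $u$ from the points $x\pm re_i$, where $(e_i)$ is the standard basis. Denote the states by $X+h^{\pm i}$ and the gap processes by $D^{\pm i}$. Let
\[
w(r)=r^2+\max_i\big[v(t,x+re_i)+v(t,x-re_i)-2v(t,x)\big]^+.
\]
Lemma \ref{expansion}(i) gives $D_t^{+i}+D_t^{-i}\leq Cw(r)$ and $\Psi_s(h_s^{\pm i})\leq D_s^{\pm i}+2C_0|h_s^{\pm i}|^2$. By \eqref{maximal}, the variable $B(r)=\max_{\pm,i}\sup_s\Psi_s(h_s^{\pm i})$ satisfies
\begin{equation}\label{tail}
\PP\big(B(r)>\lambda w(r)\big)\leq C_\beta\lambda^{-\beta},\qquad\lambda\geq1.
\end{equation}

Step 2. The moving points surround the trajectory.

Let $\Phi$ solve the matrix equation with coefficients $b_x,\sigma_x^j,f_x$ and $\Phi_t=I$. Then $\|(h^{\pm i}\mp r\Phi e_i)^*\|_2\leq Cr^2$. By (H3) and It\^o's formula, $\Phi$ has the inverse $\Xi$ given by $\Xi_t=I$ and
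\[
d\Xi=\Xi_-\Big[\Big(\sum_j(\sigma_x^j)^2-b_x+\int_\cE(I+f_x)^{-1}f_x^2\,d\nu\Big)ds-\sum_j\sigma_x^jdW^j-\int_\cE(I+f_x)^{-1}f_x\,d\tilde N\Big].
\]
Hence $\Xi^*<\infty$. Put $c=(2\sqrt n\,\Xi^*)^{-1}$. Every unit vector $a$ satisfies $\max_{\pm,i}\langle a,\pm\Phi_se_i\rangle\geq2c$. Along $r_j=2^{-j}$ we have $(h^{\pm i}\mp r_j\Phi e_i)^*=o(r_j)$ almost surely. Comparing support functions, for large $j$ the convex hull of the points $h_s^{\pm i}$ contains the ball of radius $cr_j$, for all $s$. Therefore
\begin{equation}\label{AB}
A(cr_j)\leq B(r_j)\quad\text{for all large }j,\text{ almost surely}.
\end{equation}

In case (i), $w(r)=o(r)$. By \eqref{tail}, $B(r_j)/r_j\to0$ almost surely along a subsequence. Monotonicity gives $A(r)=o(r)$, which proves \eqref{id1}.

In case (ii), $w(r)\leq Cr^2$ for small $r$. Take $1<\gamma'<\gamma$ and $\beta\in(1/\gamma',1)$. By \eqref{tail} and the Borel--Cantelli lemma, $B(r_j)=O(j^{\gamma'}r_j^2)$. This proves the logarithmic bound. From \eqref{tail} and \eqref{AB} we also obtain
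\begin{equation}\label{tight}
\lim_{K\to\infty}\limsup_{r\downarrow0}\PP\big(A(r)>Kr^2\big)=0.
\end{equation}

Step 3. Statement \eqref{id1} implies \eqref{id2}, without (H3).

At each atom $(s,e)$ of $N$, the function $v(s,\cdot)$ has value $Y_{s-}+\tilde Z_s(e)$ and gradient $p_{s-}+\tilde q_s(e)$ at $X_{s-}+f(s,e)$. The set where this fails is predictable and is not charged by $N$. It is therefore null for $ds\otimes\nu\otimes\PP$, which gives the first two identities.

Put $s'=s+r^2$ and $G=(W_{s'}-W_s)/r$. From now on $o(\cdot)$ refers to convergence in $ds\otimes\PP$-measure. We have
\begin{equation}\label{increments}
X_{s'}-X_s=r\sigma(s)G+o(r),\quad p_{s'}-p_s=rq_sG+o(r),\quad Y_{s'}-Y_s=r\langle Z_s,G\rangle+o(r).
\end{equation}
Indeed, the drift terms are $O(r^2)$ in $L^1$, and the Brownian terms are handled by continuity of translations in $L^2$. A jump integral over a set of marks of finite measure is $O(r^2)$ in $L^1$. If that set is large, the remaining integral has $L^2$ norm at most a small multiple of $r$.

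By \eqref{id1}, $v(s',X_s)=Y_{s'}+\langle p_{s'},X_s-X_{s'}\rangle+o(r)$. Hence
\[
r^{-1}\big(v(s',X_s)-Y_s\big)=\langle Z_s-\sigma(s)^\top p_s,G\rangle+o(1).
\]
The left side is $\cF_s^t$-measurable, while $G$ is a standard Gaussian vector independent of $\cF_s^t$. This forces $Z_s=\sigma(s)^\top p_s$.

Step 4. Proof of \eqref{id3}.

Let $\partial v=-\mathcal D_x^{1,+}V$. For $\delta>0$ define the $\cF_s^t$-measurable function
\[
\Pi(a)=\sup\big\{r^{-1}|\pi-p_s-rq_sa|:\ \pi\in\partial v(s',y),\ |y-X_s-r\sigma(s)a|\leq\delta r\big\}.
\]
On the ball of radius $2\delta r$, the slopes of $\Psi_{s'}$ are at most $A(4\delta r)/(2\delta r)$. So \eqref{increments} gives $\Pi(G)\leq A(4\delta r)/(2\delta r^2)+4C_0\delta+o(1)$. By \eqref{tight}, $\Pi(G)\to0$ in measure as first $r\downarrow0$ and then $\delta\downarrow0$. The law of $G+\zeta$ has a square integrable density with respect to that of $G$, so the same is true of $\Pi(G+\zeta)$. Finally,
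\[
X_{s'}+r\sigma(s')\zeta=X_s+r\sigma(s)(G+\zeta)+o(r),\qquad p_{s'}+rq_{s'}\zeta=p_s+rq_s(G+\zeta)+o(r).
\]
This is \eqref{id3} with $s'$ in place of $s$, and a shift of time preserves the measure.
\end{proof}

\section{Relationship between MP and DPP: Generic costs}

\qquad We now remove the exceptional initial states. Condition (H3) is dropped, and we use the following two conditions instead.

\vspace{1mm}
\noindent{\bf(H4)}\quad The functions $b$, $\sigma$, $\phi$ and $g(s,x,0,0,u)$ are bounded by $L$, and $|f|\leq\ell$. In the variable $s$, the functions $b,\sigma,g$ are $L$-Lipschitz and $f(\cdot,e)$ is $\ell(e)$-Lipschitz.

\vspace{1mm}
\noindent{\bf(H5)}\quad There is $\alpha\in(1,2]$ such that, for all $(s,x,u)$ and $0<r\leq1/L$,
\[
|\sigma|^2+\int_{\{\ell\leq r\}}|f|^2d\nu\geq\frac{r^{2-\alpha}}L,\qquad |\sigma|^2+\int_\cE\ell\,(\ell\wedge r)\,d\nu\leq Lr^{2-\alpha}.
\]

For $\alpha=2$, condition (H5) only says that the norm of $\sigma$ is bounded away from zero. The rank of $\sigma$ may be one. For $\alpha<2$ it covers $\sigma=0$, $\nu(de)=|e|^{-1-\alpha}de$ on $[-1,1]$, and $f=e\,f_0(s,x,u)$ with $|f_0|$ bounded away from zero. In both cases the control may choose the direction of the noise.

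Fix $2\leq m_0\leq\infty$, and let $\Theta$ be the closure of $C_c^\infty(\R^{1+n+k})$ in $C_b^{m_0}$. This is a separable Fr\'echet space; fix a countable dense set $\Theta_0$ in it. For $\theta\in\Theta$, the generator $g+\theta(s,x,u)$ again satisfies (H2) and (H4), with a larger $L$. Write $v^\theta=-V^\theta$ for the corresponding value. Everything proved below for $g$ also applies to $g+\theta$.

\subsection{Some preliminary results}

\qquad Condition (H4) is assumed in this subsection, so $Y$, $v$ and $D$ are bounded. The first lemma approximates $\bZ$ by continuous functions of $(s,X_s,u_s)$. It is in the spirit of \cite{CP}.

\begin{mylem}\label{integrand}
The function $v$ is Lipschitz in $(s,x)$. For each $\eta\in(0,1)$ there is a bounded continuous function $H^\eta(s,x,u)$, with values in $\R^d\times\mathcal L^2$, such that for every control
\[
\|\bZ-H^\eta(\cdot,X,u)\|\leq C\big(\sqrt\eta+\|D^*\|_2\big).
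\]
\end{mylem}

\begin{proof}
For a system started at $(T-h,x)$ we have $\|\bZ\|\leq C\sqrt h$ and $|\E\phi(X_T)-\phi(x)|\leq Ch$. Hence $|v(T-h,\cdot)-\phi|\leq Ch$. Now $v(t,x)$ is the value of the problem on $[t,T-h]$ with terminal function $v(T-h,\cdot)$. Also $v(t+h,x)$ is the value on the same interval with terminal function $\phi$ and coefficients shifted in time by $h$. These data differ by $O(h)$, so the values do too.

Extend $v$ constantly in time, and let $v_\eta$ be its mollification in $(s,x)$ at scale $\eta$. Put
\[
H^\eta=\big(\sigma^\top\partial_xv_\eta,\ v_\eta(s,x+f)-v_\eta(s,x)\big).
\]
Take a uniform grid $(s_i)$ of mesh $h$ on $[t,T]$, and index processes and conditional moments by $i$. For an adapted process $\xi$ put $a_i=\E_i\xi_{i+1}-\xi_i$ and $[\xi]^2=\sum_i\E\operatorname{Var}_i(\xi_{i+1})$. Then $[\,\cdot\,]$ is a seminorm. Since $\E_i\xi_{i+1}^2-\xi_i^2=\operatorname{Var}_i(\xi_{i+1})+2\xi_ia_i+a_i^2$,
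\begin{equation}\label{var}
[\xi]^2\leq\E\xi_T^2+2\E\Big[\xi^*\sum_i|a_i|\Big].
\end{equation}

Both $v$ and $v_\eta$ are bounded, Lipschitz, and semiconvex in $x$, uniformly in $\eta$. So for $\xi=v(\cdot,X)$ and for $\xi=v_\eta(\cdot,X)$ we have $a_i\geq-Ch$. Since $\sum_i\E a_i$ is bounded, $\E\sum_i|a_i|\leq C$. As $|v-v_\eta|\leq C\eta$, \eqref{var} gives $[(v-v_\eta)(\cdot,X)]^2\leq C\eta$.

Next take $\xi=D$. For a weight, $\Gamma_{i+1}/\Gamma_i$ has conditional mean $1+O(h)$ and conditional variance $O(h)$. So \eqref{super} gives
\[
a_i\leq c_i:=Ch\,\E_iD_{i+1}+C\sqrt{h\operatorname{Var}_i(D_{i+1})}.
\]
Thus $|a_i|\leq2c_i-a_i$. Both $\sum_ic_i$ and $\sum_ia_i$ have $L^2$ norm at most $C(\|D^*\|_2+[D])$, the second by the Doob decomposition. Then \eqref{var} yields $[D]\leq C\|D^*\|_2$.

It follows that $[v_\eta(\cdot,X)-Y]\leq C(\sqrt\eta+\|D^*\|_2)$. The process on the left has a square integrable drift and martingale integrand $H^\eta-\bZ$. Letting $h\downarrow0$ completes the proof.
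\end{proof}

\begin{mylem}\label{noatom}
Under (H5), for each $s>t$ we have $\sup_{u,y}\PP(|X_s-y|\leq\rho)\to0$ as $\rho\downarrow0$.
\end{mylem}

\begin{proof}
We first find $c>0$ such that, for all small $h$ and all $u$, $s_0$ and $y$,
\begin{equation}\label{onestep}
\PP\big(|X_{s_0+h}-y|\leq ch^{1/\alpha}\,\big|\,\cF_{s_0}^t\big)\leq1-c.
\end{equation}
Freeze the past and write $h=\delta r^\alpha$, with $\delta\in(0,1)$ to be fixed. By (H5), $\nu(\ell>r)\leq Lr^{-\alpha}$. So with probability at least $e^{-L}$, no mark with $\ell>r$ occurs in $(s_0,s_0+h]$. Condition on this event, which leaves the law of the remaining noise unchanged. The increment of $X$ is then the sum of a drift of size at most $h(L+Lr^{1-\alpha})\leq2L\delta r$ and a centred variable $\xi$ with
\[
\E|\xi|^2\geq\delta r^2/L,\qquad\E|\xi|^4\leq Cr^4.
\]
For any $a\in\R^n$ we have $\E|\xi-a|^2=\E|\xi|^2+|a|^2$ and $\E|\xi-a|^4\leq C(r^4+|a|^4)$. By the Paley--Zygmund inequality, $|\xi-a|\geq r\sqrt{\delta/(2L)}$ with a probability bounded below independently of $a$ and $r$. Choosing $\delta$ with $4L\delta\leq\sqrt{\delta/(2L)}$ proves \eqref{onestep}.

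Given $\eta>0$, choose times $s_j=s-h_j$ inductively, with $h_1$ small and $h_{j+1}\leq h_j/2$. Put $\rho_j=c(h_j/2)^{1/\alpha}$, and take $h_{j+1}$ so small that $\PP(|X_s-X_{s_{j+1}}|>\rho_j/2)\leq2^{-j}\eta$ for every control. Outside an event of probability $\eta$, the inequality $|X_s-y|\leq\rho_J/2$ implies $|X_{s_{j+1}}-y|\leq\rho_j$ for all $j\leq J$. By \eqref{onestep}, its probability is at most $(1-c)^J+\eta$.
\end{proof}

For a control $u$ from $(t,x)$, define a measure on $[0,T]\times\R^n\times\U$ and its time slices by
\[
\mu^u(F)=\E\int_t^T\Gamma_r^uF(r,X_r,u_r)\,dr,\qquad\mu_r^u(\varphi)=\E\big[\Gamma_r^u\varphi(X_r)\big].
\]
These measures are tight with bounded mass, and $r\mapsto\mu_r^u$ is uniformly $\frac12$-H\"older in the bounded Lipschitz metric. Hence
\begin{equation}\label{defM}
\cM(t,x)=\bigcap_{\eta>0}\overline{\operatorname{co}}\,\{\mu^u:\varepsilon(u)\leq\eta\}
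\end{equation}
is nonempty, convex and weakly compact, whether or not an optimal control exists. By the Arzel\`a--Ascoli theorem, every $\mu$ in these closed convex hulls has weakly continuous slices $(\mu_r)_{r\geq t}$ with $\mu_t=\delta_x$, and $\mu\mapsto\mu_r$ is weakly continuous. For $F\in\Theta$ put
\[
\psi^F(t,x)=\max_{\mu\in\cM(t,x)}\mu(F).
\]
Indicators such as $\one_{[s,T]}$ refer to the time variable.

\begin{mylem}\label{occ}
(i) We have $v^F\geq v+\psi^F-C_0\|F\|_\infty^2$ and $\psi^F=\lim_{\lambda\downarrow0}(v^{\lambda F}-v)/\lambda$. The function $\psi^F$ is bounded and upper semicontinuous.

(ii) For $\mu\in\cM(t,x)$ and $s\in[t,T]$,
\begin{equation}\label{occdpp}
\mu(F\one_{[s,T]})\leq\mu_s\big(\psi^F(s,\cdot)\big)\leq\psi^F(t,x)-\mu(F\one_{[t,s]}).
\end{equation}

(iii) If $\mu\in\cM(t,x)$ and $y\mapsto m^y\in\cM(s,y)$ is Borel, then $\one_{[t,s]}\mu+\int m^y\mu_s(dy)\in\cM(t,x)$.
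\end{mylem}

\begin{proof}
(i) By Lemma \ref{expansion}(ii) and \eqref{rep}, adding $F$ to $g$ changes $Y_t$ by $\mu^u(F)$, up to an error $C_0\|F\|_\infty^2$. Letting $\varepsilon(u)\to0$ gives the inequality. Conversely, let $u$ be $\lambda^2$-optimal for $g+\lambda F$. Then $\varepsilon(u)\leq C\lambda$ and $v^{\lambda F}\leq v+\lambda\mu^u(F)+C\lambda^2$ at $(t,x)$. This gives the limit. The functions $\psi_\lambda=(v^{\lambda F}-v)/\lambda$ are continuous and uniformly bounded, and $\psi^F=\inf_{\lambda>0}(\psi_\lambda+C\lambda)$.

(ii) Fix $u$, and let $y$ solve \eqref{lin} with source $F$ and $y_T=0$. From $v^{\lambda F}(s,X_s)\geq Y_s+\lambda y_s-C\lambda^2$ and \eqref{rep} we get
\[
\mu^u(F\one_{[s,T]})\leq\mu_s^u(\psi_\lambda(s,\cdot))+C\lambda+C\|D_s\|_2/\lambda.
\]
Next follow $u$ up to $s$, and continue with a $\lambda^2$-optimal control for $g+\lambda F$. The new backward component at time $s$ is $Y_s+\eta$, where $\eta\geq\lambda\psi_\lambda(s,X_s)-\lambda^2$ and $|\eta|\leq C\lambda+D_s$. Lemma \ref{expansion}(ii) gives
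\[
\mu^u(F\one_{[t,s]})+\mu_s^u(\psi_\lambda(s,\cdot))\leq\psi_\lambda(t,x)+C\lambda+\big(\varepsilon(u)+C\|D_s\|_4^2\big)/\lambda.
\]
By \eqref{maximal}, the last terms of both inequalities vanish as $\varepsilon(u)\to0$. The other terms are affine and continuous in the measure, so the inequalities pass to $\cM(t,x)$. Now let $\lambda\downarrow0$.

(iii) By \eqref{occdpp}, the new measure integrates each $F\in\Theta$ to at most $\psi^F(t,x)$. These functions are dense in $C_0([0,T]\times\R^n\times\U)$, so the Hahn--Banach theorem applies.
\end{proof}

\subsection{Main results}

\qquad Let $\cB_s$ be the set of $y$ for which $\cM(s,y)$ has more than one element. Equivalently,
\[
\cB_s=\{y:\psi^F(s,y)+\psi^{-F}(s,y)>0\text{ for some }F\in\Theta_0\}.
\]
Thus $y\notin\cB_s$ exactly when $\theta\mapsto V^\theta(s,y)$ is G\^ateaux differentiable at $0$.

\begin{mythm}\label{thmC}
Let (H1), (H2) and (H4) hold, and let $x\notin\cB_t$. Then $V(t,\cdot)$ is differentiable at $x$. Moreover, for each $r\geq t$ the law of $X_r$ has a weak limit $Q_{t,r}(x,\cdot)$ as $\varepsilon(u)\to0$. This limit is continuous in $x\notin\cB_t$.
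\end{mythm}

\begin{proof}
Consider families $\xi=(\xi^u)$ of processes indexed by the controls, with values in a separable Hilbert space. Put
\[
\|\xi\|_0=\lim_{\eta\downarrow0}\sup_{\varepsilon(u)\leq\eta}\|\xi^u\|.
\]
Call $\xi$ {\it Markovian} if it is a $\|\cdot\|_0$-limit of families $F(\cdot,X,u)$ with $F$ bounded and continuous. Markovian families form a closed linear space. The product of a Markovian family and a bounded Markovian family is Markovian.

By \eqref{maximal} and Lemma \ref{integrand}, $(Y,\bZ)$ is Markovian. Since $Dg$ is Lipschitz, all coefficients of \eqref{adjoint} and \eqref{lin} are bounded and Markovian.

Step 1. If $S$ is Markovian, then the solution $(y,\bz)$ of \eqref{lin} with $y_T=0$ is Markovian, and $y_t$ has a limit as $\varepsilon(u)\to0$.

The solution depends continuously on $S$ in $L^2$, uniformly in $u$, and the states are tight. So we may assume $S=F(\cdot,X,u)$ with $F\in C_c^\infty$. Since $\cM(t,x)$ is a singleton, $y_t=\mu^u(F)\to\psi^F(t,x)$.

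Let $(Y^\lambda,\bZ^\lambda)$ and $D^\lambda$ correspond to the same control and the generator $g+\lambda F$. By Lemmas \ref{expansion}(ii) and \ref{occ}(i),
\[
\limsup_{\varepsilon(u)\to0}D_t^\lambda\leq v^{\lambda F}(t,x)-v(t,x)-\lambda\psi^F(t,x)+C\lambda^2=o(\lambda).
\]
Also $0\leq D^\lambda\leq D+C\lambda$. With \eqref{maximal}, these bounds give $\limsup_{\varepsilon(u)\to0}\|(D^\lambda)^*\|_2=o(\lambda)$. Apply Lemma \ref{integrand} to $g+\lambda F$ with $\eta=\lambda^4$. It shows that $(Y^\lambda,\bZ^\lambda)$ lies within $o(\lambda)$ of a Markovian family. Since
\[
\big\|(y,\bz)-\lambda^{-1}(Y^\lambda-Y,\bZ^\lambda-\bZ)\big\|_0\leq C\lambda,
\]
the family $(y,\bz)$ is Markovian.

Step 2. The same conclusions hold for every linear system of BSDEPs with bounded Markovian coefficients, a Markovian source, and terminal value $\chi(X_T)$ with $\chi$ bounded and Lipschitz.

By mollification we may assume that $\chi$ has bounded derivatives of all orders. Subtracting $\chi(X)$ and using It\^o's formula reduces the terminal value to zero and leaves the source Markovian. Write the linear part of the generator as that of \eqref{lin}, acting on each component, plus a remainder. Run the Picard iteration from zero, treating the remainder as part of the source. By Step 1, every iterate is Markovian and its initial value has a limit. The iteration is a contraction in an exponentially weighted $L^2$ norm, uniformly in $u$. So both properties pass to the solution.

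Step 3. Conclusion.

By Step 2 applied to \eqref{adjoint}, $p_t$ tends to some $\pi$ as $\varepsilon(u)\to0$. Let $u$ be $|h|^2$-optimal from $(t,x+h)$. Its defect from $(t,x)$ is $O(|h|)$, so Lemma \ref{expansion}(i) gives
\[
v(t,x+h)\leq v(t,x)+\langle\pi,h\rangle+o(|h|).
\]
The opposite inequality follows from \eqref{lower}. This proves differentiability.

Step 2 with zero coefficients shows that $\E\int_t^TF(r,X_r)dr$ has a limit for bounded continuous $F$. The laws of $X_r$ are tight and equicontinuous in $r$, so they converge for each $r$. A nearly optimal control from a point near $x$ is nearly optimal from $x$, and the two states are close in $L^2$. This gives the continuity of $Q_{t,r}$.
\end{proof}

A Borel subset of $\Theta$ is {\it Haar null} if some probability measure vanishes on all its translates. Countable unions of Haar null sets are Haar null \cite{HSY}.

\begin{mythm}\label{thmB}
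Let (H1), (H2), (H4) and (H5) hold. There is a meagre and Haar null set $\mathcal N\subset\Theta$ with the following property. For each $\theta\notin\mathcal N$ there is a Borel map $\kappa:[0,T]\times\R^n\to\U$ such that the problem with generator $g+\theta$ satisfies, for {\bf every} $(t,x)\in[0,T)\times\R^n$:

(i) For every optimal control, \eqref{id1} holds almost surely for all $s\in(t,T]$, and \eqref{id2} holds almost everywhere, with $V=V^\theta$.

(ii) Every optimal control satisfies $\bar u_s=\kappa(s,\bar X_s)$ for almost every $(s,\omega)$.

(iii) The optimal pairs $(\bar X,\bar u)$ have at most $n+2$ different laws.

(iv) For every minimizing sequence and every $s\in(t,T]$, each weak limit of the laws of $X_s$ is carried by the set where $V^\theta(s,\cdot)$ is differentiable.
\end{mythm}

\begin{proof}
Step 1. For generic $\theta$, all the sets $\cM(t,x)$ have dimension at most $n+1$.

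Put $K=n+2$. Take $F=(F_1,\dots,F_K)\in\Theta_0^K$, $\pi\in\mathbf Q^K$ and a rational $\rho>0$. Let $\mathcal N(F,\pi,\rho)$ be the set of $\theta$ for which some $z=(t,x)$ with $|x|\leq1/\rho$ satisfies
\begin{equation}\label{cone}
v^{\theta+a\cdot F}(z)\geq v^\theta(z)+\langle\pi,a\rangle+\rho|a|\qquad\text{for all }a\in\R^K,\ |a|\leq\rho.
\end{equation}
This set is closed, because $v^\theta(z)$ is continuous in $(\theta,z)$ and $z$ ranges over a compact set.

Fix $\theta_0\in\Theta$. Suppose that $\theta_0+a\cdot F$ and $\theta_0+a'\cdot F$ satisfy \eqref{cone} at points $z$ and $z'$, where $a,a'$ lie in a fixed ball of diameter $\rho$. Apply \eqref{cone} to each with the increment that leads to the other, and add. By the Lipschitz bound of Lemma \ref{integrand},
\[
2\rho|a-a'|\leq C|z-z'|.
\]
So $\{a:\theta_0+a\cdot F\in\mathcal N(F,\pi,\rho)\}$ is locally a Lipschitz image of a subset of $\R^{n+1}$. It is Lebesgue null in $\R^K$. As $\theta_0$ is arbitrary, $\mathcal N(F,\pi,\rho)$ is Haar null and has empty interior. Let $\mathcal N$ be the union of these countably many sets.

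Suppose that, for the generator $g+\theta$, some $\cM(t,x)$ has dimension at least $K$. Since $\Theta_0$ separates measures, there is $F\in\Theta_0^K$ such that $\{(\mu(F_i))_i:\mu\in\cM(t,x)\}$ contains a ball with rational centre $\pi$. Lemma \ref{occ}(i) then gives \eqref{cone} for small $\rho$, so $\theta\in\mathcal N$.

From now on fix $\theta\notin\mathcal N$ and absorb it into $g$. Fix $(t,x)$ and write $\cM=\cM(t,x)$.

Step 2. There are no ties after the initial time:
\begin{equation}\label{noties}
\mu_s(\cB_s)=0\qquad\text{for all }\mu\in\cM\text{ and }s\in(t,T].
\end{equation}

Let $E$ be the finite-dimensional span of $\cM-\cM$, and let $E_s$ consist of its elements that vanish on the time interval $[t,s]$. We claim that, for $s>t$,
\begin{equation}\label{equiv}
E_s\neq\{0\}\quad\Longleftrightarrow\quad\mu_s(\cB_s)>0\text{ for some }\mu\in\cM.
\end{equation}
Suppose that $\mu_s(\cB_s)>0$. For some $F\in\Theta_0$, the measure $\mu_s$ charges
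\[
\cB_s^F=\{y:\psi^F(s,y)+\psi^{-F}(s,y)>0\}.
\]
Choose Borel maps $y\mapsto m^{y,\pm}\in\cM(s,y)$ that maximize $m(\pm F)$. They exist because the sets of maximizers are compact and, by Lemma \ref{occ}(i), have a Borel graph \cite[Theorem 18.18]{Kechris}. By Lemma \ref{occ}(iii), for each Borel set $A$,
\begin{equation}\label{deltaA}
\Delta^A=\int_A(m^{y,+}-m^{y,-})\,\mu_s(dy)\in E_s.
\end{equation}
If $A\subset\cB_s^F$ and $\mu_s(A)>0$, then $\Delta^A(F)>0$. So $E_s\neq\{0\}$.

Conversely, take $\mu$ in the relative interior of $\cM$ and a small nonzero $\Delta\in E_s$. Then $\mu\pm\Delta\in\cM$, and both have the slice $\mu_s$ at time $s$. The first inequality of \eqref{occdpp} gives $2\Delta(F)\leq\mu_s(\psi^F(s,\cdot)+\psi^{-F}(s,\cdot))$ for every $F$. This proves \eqref{equiv}.

Now suppose that \eqref{noties} fails. The spaces $E_s$ decrease, $E_T=\{0\}$, and $E_s=\bigcap_{r<s}E_r$. Since $E$ has finite dimension, there is a {\it last} time $s\in(t,T)$ with $E_s\neq\{0\}$. Take $\mu$, $F$ and $m^{y,\pm}$ as above for this $s$. By Lemma \ref{noatom} and the $L^2$ bound on the weights, $\mu_s$ has no atoms. Hence $\cB_s^F$ contains disjoint compact sets $A_1,\dots,A_K$ of positive $\mu_s$-measure. We show that $\Delta^{A_1},\dots,\Delta^{A_K}$ are linearly independent, which contradicts Step 1.

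Put $m^{i,\pm}=\int_{A_i}m^{y,\pm}\mu_s(dy)$. By Lemma \ref{occ}(iii), this measure is dominated by an element of $\cM$. For $r>s$, the choice of $s$ and \eqref{equiv} therefore give $m_r^{i,\pm}(\cB_r)=0$. Apply the first inequality of \eqref{occdpp} to $m^{y,\pm}$, with both $F$ and $-F$, and integrate over $A_i$. Since $\psi^{-F}(r,\cdot)=-\psi^F(r,\cdot)$ outside $\cB_r$, we obtain
\[
m_r^{i,\pm}\big(\psi^F(r,\cdot)\big)=m^{i,\pm}(F\one_{[r,T]})\longrightarrow m^{i,\pm}(F)\qquad\text{as }r\downarrow s.
\]
Choose bounded continuous functions $\varphi_j$ equal to $\delta_{ij}$ on $A_i$. The slices are weakly continuous and $m_s^{i,\pm}$ is carried by $A_i$. So $m_r^{i,\pm}(|\varphi_j-\delta_{ij}|)\to0$. As $\psi^F$ is bounded,
\[
\lim_{r\downarrow s}\Delta_r^{A_i}\big(\varphi_j\psi^F(r,\cdot)\big)=\delta_{ij}\,\Delta^{A_i}(F).
\]
A linear relation among the $\Delta^{A_i}$ also holds among their slices, so it must be trivial. This proves \eqref{noties}.

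Step 3. Proof of (iv) and (i).

Along a subsequence of a minimizing sequence, let the law of $X_s$ tend to $\varrho$ and let $\mu^u$ tend to $\mu\in\cM$. For continuous $0\leq\varphi\leq1$, the Cauchy--Schwarz inequality gives $\E\varphi(X_s)\leq C\mu_s^u(\varphi)^{1/2}$. Hence $\varrho\ll\mu_s$, and (iv) follows from \eqref{noties} and Theorem \ref{thmC}.

Let $\bar u$ be optimal. Then $\mu^{\bar u}\in\cM$, so $\bar X_s\notin\cB_s$ almost surely for each $s>t$. To get all times at once, fix a rational $s>t$ and freeze the past. We then have an optimal control from a point outside $\cB_s$. For $F\in\Theta_0$, let $D^{\pm\lambda}$ be its gap processes for $g\pm\lambda F$. Lemmas \ref{expansion}(ii) and \ref{occ}(i) give $D_s^{\pm\lambda}=o(\lambda)$ and
\[
\lambda\,(\psi^F+\psi^{-F})(r,\bar X_r)\leq D_r^\lambda+D_r^{-\lambda}+C\lambda^2\qquad\text{for all }r\geq s.
\]
Divide by $\lambda$ and use \eqref{maximal}. It follows that, almost surely, $\bar X_r\notin\cB_r$ for all $r\in(t,T]$. Theorem \ref{thmC} gives differentiability at these points, and \eqref{lower} identifies the gradient of $v$ as $p_r$. Step 3 of the proof of Theorem \ref{thmA} gives \eqref{id2}.

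Step 4. Proof of (ii).

For $y\notin\cB_s$ let $m^{s,y}$ be the only element of $\cM(s,y)$. It is Borel in $(s,y)$, since $m^{s,y}(F)=\psi^F(s,y)$. Define
\[
\kappa(s,y)=\lim_{j\to\infty}j\int a\,\one_{[s,s+1/j]}(r)\,m^{s,y}(dr,dx,da)
\]
when $y\notin\cB_s$ and the limit exists in $\U$. Elsewhere let $\kappa$ be a fixed point of $\U$. This map does not depend on $(t,x)$. If $\bar u$ is optimal and $s>t$, its continuation from time $s$ has the measure $m^{s,\bar X_s}$ almost surely. So at $y=\bar X_s$ the expression under the limit equals, for large $j$,
\[
\E_s\Big[j\int_s^{s+1/j}\frac{\Gamma_r^{\bar u}}{\Gamma_s^{\bar u}}\,\bar u_r\,dr\Big].
\]
For almost every $s$ this tends to $\bar u_s$ almost surely, by Lebesgue's differentiation theorem and dominated convergence.

Step 5. Proof of (iii).

Let $\bar u$ be optimal, and let $y$ solve \eqref{lin} with source $F\in\Theta$ and $y_T=0$. For $r>t$ we have $\psi^F(r,\bar X_r)=y_r$ almost surely. Also $y_r\to y_t=\mu^{\bar u}(F)$ as $r\downarrow t$. Hence, for every bounded continuous $\chi$,
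\[
\lim_{r\downarrow t}\mu_r^{\bar u}\big(\chi\circ\psi^F(r,\cdot)\big)=\chi\big(\mu^{\bar u}(F)\big).
\]
Given finitely many distinct measures $\mu^{\bar u}$, choose $F$ on which they take distinct values. Varying $\chi$ shows that they are linearly independent. By Step 1 there are at most $n+2$ of them.

It remains to show that $\mu^{\bar u}$ determines the law of $(\bar X,\bar u)$. By \eqref{noties} and Theorem \ref{thmC}, every optimal state process is Markov on $(t,T]$, with the same kernels $Q_{s,r}$. The total variation distance between the law of $\bar X_s$ and $\mu_s^{\bar u}$ is at most $\E|\Gamma_s^{\bar u}-1|$, which tends to zero as $s\downarrow t$. So $\mu^{\bar u}$ determines the finite-dimensional distributions of $\bar X$. By (ii), it determines the law of the pair.
\end{proof}

\section{Some examples}

\qquad{\bf Example 5.1.} {\it Theorem \ref{thmA} fails without (H3).} Let $N$ be a Poisson process of rate one, and take
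\[
dX_s=-X_{s-}\,dN_s,\qquad g=ux,\qquad\phi=0,\qquad\U=\{-1,1\}.
\]
Then $V(s,x)=-(1-e^{-(T-s)})|x|$. It is differentiable at every $x\neq0$, but the first jump sends every trajectory to the kink.

\vspace{2mm}
{\bf Example 5.2.} {\it Second-order subjets do not propagate, and $\gamma=1$ is not allowed in Theorem \ref{thmA}(ii).} For $j\geq2$ put $r_j=2^{-j}$ and $\lambda_j=j\log j$. Since $\sum_j1/\lambda_j=\infty$, there are closed intervals $I_j\subset[0,\pi]$ of length $1/\lambda_j$ that cover each point of $[0,\pi]$ infinitely often. Let $\U\subset\R^3$ be the closure of $\bigcup_j\{\lambda_jr_j\}\times\{\lambda_jr_j^2\}\times I_j$.

Take $T=n=2$. Let $a$ be smooth and supported in $[0,1]$, with $\int a^2=1$. Let $\chi$ be smooth, zero on $[0,1]$ and positive on $(1,2]$, with $\int_1^2\chi=1$. Set
\[
dX^1=0,\quad dX^2=a(s)dW,\quad\phi=0,\quad g=\chi(s)\big[u_1x_1-u_2-\sin^2(x_2-u_3)\big].
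\]
Let $\Lambda(x)\geq0$ be the maximum of the bracket over $\U$. It vanishes for $x_1\leq0$. For $0<x_1\leq1$, the $j$th part of $\U$ gives a positive value only if $r_j<x_1$ and $x_2$ lies within $C\sqrt{\lambda_jr_j}$ of $I_j$ modulo $\pi$. Hence
\[
0\leq v(0,x)=\E\Lambda(x_1,x_2+W_1)\leq C\sum_{r_j<x_1}\lambda_jr_jx_1\big(\lambda_j^{-1}+\sqrt{\lambda_jr_j}\big)\leq Cx_1^2.
\]
Thus $\mathcal D_x^{2,-}V(0,0)\neq\emptyset$. From the origin, the control equal to $(0,0,X_1^2\bmod\pi)$ after time $1$ is optimal, and $p=0$.

For $s\geq1$ we have $v(s,\cdot)=\Lambda\int_s^2\chi$. For every $x_2$, the inequality $\Lambda(2r_j,x_2)\geq\lambda_jr_j^2$ holds for infinitely many $j$. So for all $s\in[1,2)$,
\[
\limsup_{r\downarrow0}\frac{R_s(r)}{r^2|\log r|}=\infty\qquad\text{and}\qquad\mathcal D_x^{2,-}V(s,\bar X_s)=\emptyset.
\]

\vspace{2mm}
{\bf Example 5.3.} {\it Theorem \ref{thmB} needs both noise and genericity.} Take $n=1$, $T=2$, $\U=[-1,1]$ and
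\[
dX_s=8(s-1)^+u_s\,ds,\qquad g=-\tfrac12u^2,\qquad\phi(x)=\frac{4x^2}{1+x^2}.
\]
All assumptions except (H5) hold. If $\theta$ is small in $C^2$, then $g+\theta$ is concave in $u$, and Filippov's theorem gives deterministic optimal controls. For $\theta=0$,
\[
v(1,0)\leq\phi(4)<\phi(5)\leq v(1,\pm5),\qquad v(1,\cdot)\geq\phi(4)-\tfrac12>\phi(1).
\]
So for small $\theta$ the function $v^\theta(1,\cdot)$ has a local minimum at some $y\in(-5,5)$, and an optimal trajectory from $(1,y)$ ends in $\{1\leq|x|\leq9\}$. Its adjoint at time $1$ is $\phi'(\bar X_2)+\int_1^2\theta_x\,ds\neq0$. By \eqref{lower}, $v^\theta(1,\cdot)$ cannot be differentiable at its minimum point $y$. Every trajectory from $(0,y)$ passes through $(1,y)$. Hence conclusion (i) fails for an open set of $\theta$.

Now add a second coordinate $dX^2=dW$ on which the data do not depend. Then (H5) holds, but (i) still fails for $\theta=0$, so $\mathcal N$ is not empty. By Theorem \ref{thmB}, a generic $\theta(s,x_1,x_2,u)$ restores (i) for all initial states, although the first coordinate is constant on $[0,1]$ and has no noise term.

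\section{Concluding remarks}

\qquad Under the stated hypotheses, the inclusions \eqref{incl} are strict after the initial time only for exceptional initial states (Theorem \ref{thmA}) and only for exceptional costs (Theorem \ref{thmB}). In the second result the noise is not used to smooth $V$. It only prevents atoms, so that a tie met with positive probability would produce infinitely many independent optimal measures.

We do not prove that optimal controls exist; part (iv) of Theorem \ref{thmB} covers the case in which they do not. Nor do we claim that $V^\theta$ is differentiable everywhere. The identity for $q$ is proved only in measure, and only under the hypothesis of Theorem \ref{thmA}(ii). We do not know whether it holds from all initial states for generic costs. It is also open whether Theorem \ref{thmB} extends to the fully coupled systems proposed in \cite{WS}, where a change of the cost changes the state equation.

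\begin{thebibliography}{99}

\bibitem{BC}P. Bernard, G. Contreras, A generic property of families of Lagrangian systems, \emph{Ann. of Math.}, 167, 1099--1108, 2008.

\bibitem{Bismut}J.M. Bismut, An introductory approach to duality in optimal stochastic control, \emph{SIAM Review}, 20, 62--78, 1978.

\bibitem{BMN}A. Bressan, M. Mazzola, and K.T. Nguyen, Generic uniqueness and conjugate points for optimal control problems, \emph{arXiv:2501.10572}.

\bibitem{CF}P. Cannarsa, H. Frankowska, Some characterizations of optimal trajectories in control theory, \emph{SIAM J. Control Optim.}, 29, 1322--1347, 1991.

\bibitem{CFS}P. Cannarsa, H. Frankowska, and T. Scarinci, Second-order sensitivity relations and regularity of the value function for Mayer's problem in optimal control, \emph{arXiv:1408.5354}.

\bibitem{CS}P. Cannarsa, C. Sinestrari, \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}, Birkh\"auser, Boston, 2004.

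\bibitem{CP}E. Carlen, P. Protter, On semimartingale decompositions of convex functions of semimartingales, \emph{Illinois J. Math.}, 36, 420--427, 1992.

\bibitem{CV}F.H. Clarke, R.B. Vinter, The relationship between the maximum principle and dynamic programming, \emph{SIAM J. Control Optim.}, 25, 1291--1311, 1987.

\bibitem{DS}H. Dong, J.T. Shi, Relationship between MP and DPP for risk-sensitive stochastic optimal control problems: viscosity solution framework, \emph{arXiv:2602.05361}.

\bibitem{FV}W.H. Fleming, D. Vermes, Convex duality approach to the optimal control of diffusions, \emph{SIAM J. Control Optim.}, 27, 1136--1155, 1989.

\bibitem{FOS}N.C. Framstad, B. \O ksendal, and A. Sulem, Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance, \emph{J. Optim. Theory Appl.}, 121, 77--98, 2004.

\bibitem{GL}D. Gao, Q. L\"u, Relationships between the maximum principle and dynamic programming for infinite dimensional non-Markovian stochastic control systems, \emph{arXiv:2511.02172}.

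\bibitem{HJX}M.S. Hu, S.L. Ji, and X.L. Xue, Stochastic maximum principle, dynamic programming principle, and their relationship for fully coupled forward-backward stochastic controlled systems, \emph{ESAIM Control Optim. Calc. Var.}, 26, Article 81, 2020.

\bibitem{HSY}B.R. Hunt, T. Sauer, and J.A. Yorke, Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces, \emph{Bull. Amer. Math. Soc.}, 27, 217--238, 1992.

\bibitem{JY}J. Jacod, M. Yor, \'Etude des solutions extr\'emales et repr\'esentation int\'egrale des solutions pour certains probl\`emes de martingales, \emph{Z. Wahrsch. Verw. Gebiete}, 38, 83--125, 1977.

\bibitem{Kechris}A.S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, New York, 1995.

\bibitem{KP}T. Kruse, A. Popier, BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration, \emph{Stochastics}, 88, 491--539, 2016.

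\bibitem{Krylov}N.V. Krylov, On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes, \emph{Math. USSR Izv.}, 7, 691--709, 1973.

\bibitem{Kunita}H. Kunita, Stochastic differential equations based on L\'evy processes and stochastic flows of diffeomorphisms, in \emph{Real and Stochastic Analysis}, Birkh\"auser, Boston, 305--373, 2004.

\bibitem{LP}J. Li, S.G. Peng, Stochastic optimization theory of backward stochastic differential equations with jumps and viscosity solutions of Hamilton--Jacobi--Bellman equations, \emph{Nonlinear Anal.}, 70, 1776--1796, 2009.

\bibitem{MMT}X. Ma, Q. Meng, and S. Tang, New general maximum principles for optimal control of stochastic differential equations with random jumps: a random field approach, \emph{arXiv:2612.33013}.

\bibitem{Mane}R. Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \emph{Nonlinearity}, 9, 273--310, 1996.

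\bibitem{NSW}T.Y. Nie, J.T. Shi, and Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, \emph{SIAM J. Control Optim.}, 55, 3258--3294, 2017.

\bibitem{Royer}M. Royer, Backward stochastic differential equations with jumps and related non-linear expectations, \emph{Stoch. Proc. Appl.}, 116, 1358--1376, 2006.

\bibitem{Shi}J.T. Shi, Relationship between maximum principle and dynamic programming principle for stochastic recursive optimal control problems of jump diffusions, \emph{Optim. Control Appl. Methods}, 35, 61--76, 2014.

\bibitem{SW}J.T. Shi, Z. Wu, Relationship between MP and DPP for the stochastic optimal control problem of jump diffusions, \emph{Appl. Math. Optim.}, 63, 151--189, 2011.

\bibitem{WS}B. Wang, J.T. Shi, Relationship between general MP and DPP for the stochastic recursive optimal control problem with jumps: viscosity solution framework, \emph{arXiv:2403.09044}.

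\bibitem{YZ}J.M. Yong, X.Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.

\bibitem{Zaj}L. Zaj\'i\v cek, On the differentiation of convex functions in finite and infinite dimensional spaces, \emph{Czechoslovak Math. J.}, 29, 340--348, 1979.

\bibitem{Zhou}X.Y. Zhou, The connection between the maximum principle and dynamic programming in stochastic control, \emph{Stoch. Stoch. Reports}, 31, 1--13, 1990.

\end{thebibliography}
\end{document}
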